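# The Price of Prospection: How Much of Its Future Must an Autoregressive Generator Decide in Advance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Prospective Forcing trains parallel heads to predict a video generator's own future chunks, and gives each head the noise of its target chunk only. We show that a generator which matches its teacher can drive this loss to zero only by deciding part of its future early, and we determine how much. We measure this *commitment* by the information that the state holds about future chunks beyond what past chunks reveal. For stationary Gaussian teachers, we find the exact trade-off between commitment and loss over all generators, linear or not, both for two heads and in the limit of many heads. With two heads, the cheapest exact alignment solves the discrete Painlevé II equation. It costs under 2.25 bits for every scalar first-order autoregression. At weak dependence it costs $1.9158\ldots$ times Wyner's common information, the factor being half the first positive zero of the Bessel function $J_1$. With many heads, the optimal loss is the gap between the teacher's distortion–rate function and the Shannon lower bound. For general teachers, we show that a state recoverable from the emitted video leaves a positive loss whenever the next two chunks are conditionally dependent.

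## 1 Introduction

> *"The remedy for unpredictability, for the chaotic uncertainty of the future, is contained in the faculty to make and keep promises."*
>
> — Hannah Arendt, *The Human Condition*

Prospective Forcing (Shen et al., 2026) improves long video generation by asking the current state to predict what the generator will output several chunks later. Two details make this objective unusual. The targets come from the generator itself, which is free to arrange how its randomness enters them. In addition, the head for chunk $t+2$ receives that chunk's noise but not the noise of chunk $t+1$. Whatever the missing noise contributes to chunk $t+2$ is an error that no head can remove.

The accompanying theory views the state as a summary of past chunks. However, a generator can also become predictable by making random choices early and storing them. At the extreme, it could generate several chunks in secret and release them with a delay, which would leave the law of the video unchanged and make the heads perfect. This suggests a question: *how much of its future must a generator decide in advance to reach a given alignment loss?*

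We make three contributions. First, for general teachers, we show that a small velocity loss requires positive commitment and that exact alignment of the whole state requires infinite commitment. Second, for Gaussian teachers, we show that a family of linear *lattice generators* is optimal among all generators, for any number of heads. Third, we compute the exact trade-off for two heads, the number used by Shen et al., and for many heads.

## 2 Related Work

**Parallel future prediction.** Future-prediction objectives are used for text (Gloeckle et al., 2024) and video (Yu et al., 2026; Shen et al., 2026). Jiang et al. (2026) express an information loss of multi-token prediction through dependence between target blocks. Hu et al. (2026) and Kong (2026) use a latent variable or a draft to reduce the dependence that parallel decoding ignores. Wen et al. (2026) study the depth of parallel sampling without a plan. We instead minimize the information in the plan at each level of loss.

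**Information about one's own future.** Our measure of commitment is the *oracular information* of Crutchfield et al. (2010), which Ruebeck et al. (2017) evaluate for minimal generators of binary Markov chains. The closest optimization problem we know is that of Chahrour and Jurado (2021), who optimize an economic agent's foresight under an information constraint and solve a consumption model in closed form. Their agent uses foresight to make decisions. Our loss instead charges for information that arrives at particular lead times.

**Common information.** The least information that makes two variables conditionally independent is the common information of Wyner (1975). Xu et al. (2016) give its Gaussian value, treat many variables, and connect it to lossy source coding. It solves the zero-loss problem for one isolated window, and is the best earlier lower bound for our problem that we know. A generator must serve every overlapping window, and Theorem 3 shows that the bound is then not tight.

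**Lattice recursions.** We use the generalized Schur algorithm (Kailath and Sayed, 1995). Its two-channel form is the lossless lattice filter (Vaidyanathan, 1993), or the $SU(2)$ nonlinear Fourier transform (Alexis et al., 2023). These tools are known. What is new is the reduction of nonlinear generators to them and the resulting trade-offs.

## 3 Preliminaries

**Generators.** Like the theory of Shen et al., we use a single-chunk window and assume exact distribution matching. A *generator* is a stationary process $(h_t,\epsilon_t)_{t\in\mathbb Z}$ with
$$h_t=F(h_{t-1},\epsilon_t),\qquad v_t=P(h_t),\qquad x_t=\epsilon_t-v_t .$$
The state $h_t$ lies in a standard Borel space and contains everything carried between steps. The maps $F$ and $P$ are measurable. The noise $\epsilon_t\sim\mathcal N(0,I_d)$ is independent of $\mathcal F_{t-1}$, where $\mathcal F_t=\sigma(h_s,\epsilon_s:s\le t)$. The video $(x_t)$ must have the law of a given square-integrable *teacher*.

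Standard Gaussian vectors of different dimensions are isomorphic as probability spaces. We may therefore recode $\epsilon_t$ as a standard Gaussian vector $\xi_t$ of any finite dimension.

**Alignment and commitment.** The best head that reads $(h_0,\epsilon_k)$ has velocity loss
$$\ell_k=\mathbb E\|v_k-\mathbb E[v_k\mid h_0,\epsilon_k]\|^2=\mathbb E\|x_k-\mathbb E[x_k\mid\mathcal F_0,\epsilon_k]\|^2 .$$
In particular $\ell_1=0$. The alignment loss with $K$ heads is $\mathcal L_K=\frac1K\sum_{k=1}^K\ell_k$. The commitment, in nats, is
$$\zeta=I(h_0;x_{>0}\mid x_{\le0})=I(\mathcal F_0;x_{>0}\mid x_{\le0}).$$
Taking infima over all generators of the teacher, we define
$$D_K(R)=\inf\{\mathcal L_K:\zeta\le R\},\qquad R_K^\star=\inf\{\zeta:\mathcal L_K=0\}.$$

**Gaussian teachers.** A *Gaussian teacher* is a centered scalar stationary Gaussian process with a continuous positive spectral density $S$. We write $\int$ for the average over the unit circle and rescale so that $\int\log S=0$. The Wold representation is then
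$$x_t=\sum_{j\ge0}\psi_jw_{t-j},\qquad\psi_0=1 .$$
Here the $w_t$ are independent standard normals, $\sigma(w_{\le t})=\sigma(x_{\le t})$, and $\psi(z)=\sum_j\psi_jz^j$ satisfies $|\psi|^2=S$ on the circle. Put $\rho=|\psi_1|$. Our running example is the AR(1) teacher $x_t=\rho x_{t-1}+w_t$ with $0<\rho<1$.

## 4 Lattice Generators

**Deciding innovations gradually.** Let $\theta(z)=\sum_{j=0}^n\theta_jz^j$ have real vector coefficients, with $\theta_0\ne0$ and $\|\theta(z)\|=1$ for $|z|=1$. Then
$$w_t=\sum_{j=0}^n\langle\theta_j,\xi_{t-j}\rangle$$
is standard Gaussian white noise, so filtering it by $\psi$ reproduces the teacher. We call this the *linear generator* of $\theta$. Its state consists of the recent noise and the past video. The coefficient $\theta_j$ describes the part of an innovation that is decided $j$ steps early.

**The lattice.** For $\mathbf f$ in a real Hilbert space $H$, let $Q_{\mathbf f}$ be the rotation of $\mathbb R\oplus H$ that sends $(1,\mathbf f)$ to $(\sqrt{1+\|\mathbf f\|^2},0)$ and fixes all vectors orthogonal to both. Consider the following recursion on power series with coefficients in $\mathbb R\oplus H$:
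$$(a_j,b_j)=Q_{\mathbf f_j}\,(a_{j-1},\,b_{j-1}/z).\tag{1}$$
Given $\mathbf f_1,\dots,\mathbf f_n$, start from $(a_n,b_n)=(1,0)$ and run (1) backward to obtain $\theta=(a_0,b_0)$. Each backward step is a rotation followed by a delay, so $\|\theta\|=1$ on the circle. The linear generator of $\theta$ is a *lattice generator of depth $n$*.

Write $f_j=\|\mathbf f_j\|$. Appendix B shows that this generator has commitment
$$Z(f)=\frac12\sum_{j\ge1}j\log(1+f_j^2).$$

## 5 Theoretical Guarantees

We first show that commitment is necessary for general teachers. Define
$$\gamma=\sup_{\phi,\chi}\ \mathbb E\,\big|\operatorname{Cov}\big(\phi(x_1),\chi(x_2)\mid x_{\le0}\big)\big|,$$
where $\phi,\chi:\mathbb R^d\to[-1,1]$ are measurable and $\chi$ is 1-Lipschitz. This number depends only on the teacher. It is positive unless the next two chunks are independent given the past.

**Theorem 1 (Commitment is necessary).** *For every teacher and every generator of it:*

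1. *(Velocity alignment) $\sqrt{\ell_2}+2\zeta\ge\gamma$.*
2. *(Exact state alignment) If $h_2$ is almost surely a function of $(h_0,\epsilon_2)$, then $h_n$ is almost surely a function of $(h_0,\epsilon_n)$ for every $n\ge1$. If also $\gamma>0$, then $\zeta=\infty$.*

The remaining theorems concern Gaussian teachers. The next one shows that nonlinearity gives no advantage.

**Theorem 2 (Lattices are optimal).** *Take any generator with losses $\ell_k$ and commitment $\zeta<\infty$. For every $n\ge1$, some lattice generator of depth $n$ has commitment at most $\zeta$ and losses $\ell_k'$ satisfying*
$$\sqrt{\ell_k'}\le\sqrt{\ell_k}+\sqrt{\frac{2\zeta\max S}{n+1}}\qquad\text{for all }k\ge1.$$

Our main result gives the whole trade-off for offsets $\{1,2\}$. The teacher enters only through $\rho$.

**Theorem 3 (Two heads).** *For every $R\ge0$,*
$$2D_2(R)=\min_{f\ge0,\ Z(f)\le R}\ \frac{\big(\rho-\sum_{j\ge1}f_jf_{j+1}\big)_+^2+f_1^2}{\prod_{j\ge1}(1+f_j^2)}.\tag{2}$$
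*If $\rho>0$, the following also hold.*

1. *(Threshold) $R_2^\star=\min\{Z(f):f\ge0,\ f_1=0,\ \sum_jf_jf_{j+1}=\rho\}$.*
2. *(Optimal profile) Every minimizer in part 1 satisfies, for some $\mu>0$,*
$$f_{j-1}+f_{j+1}=\frac{\mu\,j\,f_j}{1+f_j^2},\qquad j\ge2.\tag{3}$$
3. *(Bessel constant) Let $\beta=3.8317\ldots$ be the first positive zero of $J_1$. Then*
$$\log\Big(1+\frac{\beta\rho}2\Big)\le R_2^\star\le\min\Big\{\frac{\beta\rho}2,\ \frac52\log(1+\rho)\Big\}.$$
*In particular, $R_2^\star/\rho\to\beta/2$ as $\rho\to0$.*

Up to the substitution $f_j\mapsto if_j$ and the choice of parameters, (3) is the discrete Painlevé II equation (Periwal and Shevitz, 1990).

For many heads, recall the teacher's distortion–rate function (Berger, 1971):
$$\mathsf D(r)=\int\min(S,\lambda),\qquad\text{where }\lambda\in(0,\max S]\text{ solves }r=\frac12\int\log_+\frac S\lambda .$$
Its Shannon lower bound is $e^{-2r}$.

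**Theorem 4 (Many heads).** *For every $r\ge0$,*
$$\lim_{K\to\infty}D_K(Kr)=\mathsf D(r)-e^{-2r}.$$
*The limit vanishes exactly when $r\ge-\frac12\log\min S$. For the AR(1) teacher and every $K\ge2$,*
$$K\log\Big(1+\rho\cos\frac\pi{K+1}\Big)\le R_K^\star\le\Big(K+\frac12\Big)\log(1+\rho).$$

**Corollary 1 (Independent modes).** *Suppose that in some orthonormal basis the teacher has coordinates $\sigma_ix^{(i)}$, where $\sigma_i>0$ and $x^{(1)},\dots,x^{(d)}$ are independent Gaussian teachers. Then*
$$D_K(R)=\inf_{R_i\ge0,\ \sum_iR_i\le R}\ \sum_i\sigma_i^2D_K^{(i)}(R_i),\qquad R_K^\star=\sum_iR_K^{\star(i)}.$$

**Discussion on assumptions.** The identifiability theorem of Shen et al. assumes exact alignment and a state that is a function of recent chunks. The second assumption gives $\zeta=0$. By Theorem 1, the two are incompatible for their implemented heads whenever $\gamma>0$. This does not contradict their theorem, whose idealized heads may read the noise of the entire predictive window. For the implemented heads and a Gaussian teacher with $\rho>0$, (2) gives $2D_2(0)=\rho^2$ and $D_2(R)<D_2(0)$ for every $R>0$. A recoverable state therefore never minimizes the alignment loss.

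Adding their layer-normalized feature loss does not change our infima for finite-order autoregressive teachers. There a lattice generator has a finite-dimensional state $h$, which we may take to include $v$. Store it as $c+\eta h$, where $c$ is a fixed vector whose entries are not all equal, and rescale the heads and $P$ accordingly. As $\eta\to0$, the normalized prediction and target have the same limit. The feature loss then tends to zero by bounded convergence, while $\ell_k$ and $\zeta$ are unchanged.

## 6 Examples

**An explicit aligned generator.** For the AR(1) teacher, take scalars $f_K=f_{K+1}=\sqrt\rho$ and all other $f_j=0$. Recursion (1) gives
$$\theta(z)=\frac{\big(1-\rho z,\ \sqrt\rho\,z^K(1+z)\big)}{1+\rho}.$$
In terms of two independent white noises $\xi'$ and $\xi''$, this is
$$x_t=\frac{\xi'_t+\sqrt\rho\,y_{t-K}}{1+\rho},\qquad y_t=\rho y_{t-1}+\xi''_t+\xi''_{t-1}.\tag{4}$$
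The generator draws a plan $y$ that runs $K$ steps ahead, and adds fresh noise when it emits a chunk. The video has exactly the teacher's law, all $K$ heads are exact, and $\zeta=(K+\frac12)\log(1+\rho)$. Generating whole chunks in advance would have $\zeta=\infty$.

**A uniform budget.** The sequence $f=(0,1,\frac45,\frac14,0,\dots)$ has $\sum_jf_jf_{j+1}=1$ and $Z(f)<1.557$. Scaling it down shows that $R_2^\star$ is below 2.25 bits for every $\rho\le1$.

**Comparison with common information.** If $\ell_2=0$, then $x_1$ and $x_2$ are independent given $\mathcal F_0$. Given $x_{\le0}$, they are Gaussian with absolute correlation $c=\rho/\sqrt{1+\rho^2}$. The Gaussian common information formula (Xu et al., 2016) yields
$$R_2^\star\ge\frac12\log\frac{1+c}{1-c}=\operatorname{arsinh}\rho.$$
Theorem 3 is strictly stronger throughout $0<\rho\le1$, because $\rho+\sqrt{1+\rho^2}\le1+\frac32\rho$ there. As $\rho\to0$, the true cost exceeds this bound by the factor $\beta/2=1.9158\ldots$

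**Table 1:** Explicit bounds on $R_2^\star$, in nats.

| $\rho$ | Common information | Our lower bound | Our upper bound |
|---|---|---|---|
| 0.1 | 0.100 | 0.175 | 0.192 |
| 0.5 | 0.481 | 0.671 | 0.958 |
| 0.9 | 0.809 | 1.002 | 1.557 |

## 7 Conclusion

When heads are denied the intermediate noise, future alignment rewards a generator for deciding its future early. We determined the exact amount required for Gaussian teachers, with two heads and with many, and gave linear generators that approach it. **Limitations.** The exact formulas need Gaussian teachers with independent modes, while Theorem 1 is general. We assume stationarity, exact distribution matching and unrestricted networks. In a longer rolling window the heads predict a first draft of a chunk, which our loss does not model. We have not measured the commitment of trained video models.

## References

- M. Alexis, G. Mnatsakanyan, C. Thiele. Quantum signal processing and nonlinear Fourier analysis. arXiv:2310.12683, 2023.
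- F. Avram. On bilinear forms in Gaussian random variables and Toeplitz matrices. *Probab. Theory Related Fields*, 1988.
- T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
- R. Chahrour, K. Jurado. Optimal foresight. *J. Monetary Economics*, 2021.
- J. Crutchfield, C. Ellison, R. James, J. Mahoney. Synchronization and control in intrinsic and designed computation. *Chaos*, 2010.
- F. Gloeckle et al. Better & faster large language models via multi-token prediction. *ICML*, 2024.
- Y. Hu, D. Huang, X. Zhou, J. Huang. Representation-based masked diffusion model. arXiv:2609.12382, 2026.
- T. Jiang et al. On the information loss of multi-token prediction: Origin and solution. arXiv:2611.31966, 2026.
- T. Kailath, A. Sayed. Displacement structure: Theory and applications. *SIAM Review*, 1995.
- D. Kong. TigerTTS: Draft-guided multi-frame parallel speech-token language model for fast and robust text-to-speech. arXiv:2611.34241, 2026.
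- S. Parter. On the distribution of the singular values of Toeplitz matrices. *Linear Algebra Appl.*, 1986.
- V. Periwal, D. Shevitz. Unitary-matrix models as exactly solvable string theories. *Phys. Rev. Lett.*, 1990.
- J. Ruebeck, R. James, J. Mahoney, J. Crutchfield. Prediction and generation of binary Markov processes. arXiv:1708.00113, 2017.
- Y. Shen et al. Prospective Forcing: Learning to look ahead for autoregressive long video diffusion. arXiv:2610.14654, 2026.
- P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice-Hall, 1993.
- C. Wen, W. Liang, J. Lu. The price of not planning: Parallel sampling depth peaks at the reconstruction threshold. arXiv:2611.21285, 2026.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- G. Xu, W. Liu, B. Chen. A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inf. Theory*, 2016.
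- Y. Yu et al. Video-Mirai: Autoregressive video diffusion models need foresight. arXiv:2606.03971, 2026.

## A Proof of Theorem 1

**Part 1.** Write $\mathcal X=\sigma(x_{\le0})$, $U=\phi(x_1)$ and $V=\chi(x_2)$. Put $\tilde U=\mathbb E[U\mid\mathcal F_0]-\mathbb E[U\mid\mathcal X]$, and define $\tilde V$ likewise. The law of total covariance gives
$$\mathbb E|\operatorname{Cov}(U,V\mid\mathcal X)|\le\mathbb E|\operatorname{Cov}(U,V\mid\mathcal F_0)|+\mathbb E|\tilde U\tilde V|.$$
Given $\mathcal F_0$, the prediction $\hat x_2=\mathbb E[x_2\mid\mathcal F_0,\epsilon_2]$ is independent of $x_1$. We may therefore replace $V$ by $\chi(x_2)-\chi(\hat x_2)$ in the first term on the right. Cauchy–Schwarz bounds that term by $\sqrt{\ell_2}$.

Let $\Lambda$ be the KL divergence of the law of $(x_1,x_2)$ given $\mathcal F_0$ from its law given $\mathcal X$. Pinsker's inequality gives $|\tilde U|,|\tilde V|\le\sqrt{2\Lambda}$. Since $\mathbb E\Lambda\le\zeta$, the second term is at most $2\zeta$.

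**Part 2.** The claim holds for $n=1,2$. For $n\ge3$, induction and stationarity make $h_n$ a function of $(h_1,\epsilon_n)$ and also of $(h_2,\epsilon_n)$. It is thus a function of $(h_0,\epsilon_1,\epsilon_n)$ and also of $(h_0,\epsilon_2,\epsilon_n)$. Given $(h_0,\epsilon_n)$, it is independent of itself, hence constant.

It follows that the law of $x_n$ given $\mathcal F_{n-1}$ is $\mathcal F_0$-measurable. By the chain rule,
$$\zeta=\sum_{n\ge1}I(\mathcal F_0;x_n\mid x_{<n})=\sum_{n\ge1}I(\mathcal F_{n-1};x_n\mid x_{<n}).$$
The terms are equal by stationarity, so $\zeta\in\{0,\infty\}$. Since $\ell_2=0$, part 1 excludes $\zeta=0$ when $\gamma>0$. ∎

## B Proof of Theorem 2

We first record the Schur identities that we need, and then attach a power series to an arbitrary generator. For $\theta=\sum_{j\ge0}\theta_jz^j$ with coefficients in a real Hilbert space, write $\|\theta\|_2^2=\sum_j\|\theta_j\|^2$ and
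$$C_{ik}=\sum_{s=0}^{\min(i,k)}\langle\theta_{i-s},\theta_{k-s}\rangle,\qquad C^{(m)}=(C_{ik})_{0\le i,k<m}.$$

**Lemma 1 (Schur recursion).** *Suppose $\|\theta\|_2\le1$ and $\theta_0\ne0$. Split the coefficient space as $\mathbb R\oplus H$ so that $\theta_0=(\delta_0,0)$ with $\delta_0>0$. Starting from $(a_0,b_0)=\theta$, run (1) with $\mathbf f_j=b_{j-1}'(0)/a_{j-1}(0)$, and set $\delta_j=a_j(0)$. Then*
$$\delta_j^2=\delta_{j-1}^2(1+f_j^2)\le1,\qquad\det C^{(m)}=\prod_{j<m}\delta_j^2 .$$
*If $\delta_j\to1$, then $-\sum_{j\ge0}\log\delta_j=Z(f)$ and*
$$\|\theta_1+\psi_1\theta_0\|^2=\frac{\big(\psi_1-\sum_{j\ge1}\langle\mathbf f_j,\mathbf f_{j+1}\rangle\big)^2+f_1^2}{\prod_{j\ge1}(1+f_j^2)}.\tag{5}$$

*Proof.* If $b_{j-1}(0)=0$, the constant term of $(a_{j-1},b_{j-1}/z)$ is $\delta_{j-1}(1,\mathbf f_j)$. Hence $b_j(0)=0$ and $\delta_j=\delta_{j-1}\sqrt{1+f_j^2}$, so the recursion is well defined. Each step preserves $\|\cdot\|_2$, which gives
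$$\delta_j^2+a_j'(0)^2\le1.\tag{6}$$

The matrix $C$ has generating function $\sum_{i,k}C_{ik}y^iz^k=\langle\theta(y),\theta(z)\rangle/(1-yz)$. Its corner entry is $\delta_0^2$, and its first column has generating function $\delta_0a_0(y)$. The Schur complement of the corner therefore has generating function
$$\frac1{yz}\left[\frac{\langle\theta(y),\theta(z)\rangle}{1-yz}-a_0(y)a_0(z)\right]=\frac{a_0(y)a_0(z)+\langle b_0(y)/y,\ b_0(z)/z\rangle}{1-yz}.$$
Because $Q_{\mathbf f_1}$ is orthogonal, this is the matrix associated with $(a_1,b_1)$. Induction proves the determinant formula.

Now suppose $\delta_j\to1$. Then $\delta_i^{-2}=\prod_{j>i}(1+f_j^2)$, and summing logarithms over $i\ge0$ gives the formula for $Z(f)$.

The first coordinate of $Q_{\mathbf f}^{-1}(a,b)$ is $(a-\langle\mathbf f,b\rangle)/\sqrt{1+\|\mathbf f\|^2}$. Thus
$$a_j=\sqrt{1+f_j^2}\;a_{j-1}+\langle\mathbf f_j,b_j\rangle.$$
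Take the coefficient of $z$ and divide by $\delta_j$. With $\kappa_j=a_j'(0)/\delta_j$, this gives $\kappa_j=\kappa_{j-1}+\langle\mathbf f_j,\mathbf f_{j+1}\rangle$. By (6), $\kappa_j\to0$, so $\kappa_0=-\sum_j\langle\mathbf f_j,\mathbf f_{j+1}\rangle$. Finally, $\theta_1+\psi_1\theta_0=\delta_0(\kappa_0+\psi_1,\mathbf f_1)$, which proves (5). ∎

**Lemma 2 (Linearization).** *For a generator of a Gaussian teacher with $\zeta<\infty$, define*
$$\Delta_sY=\mathbb E[Y\mid\mathcal F_s]-\mathbb E[Y\mid\mathcal F_{s-1}],\qquad\theta_j=\Delta_0w_j\in L^2 .$$
*Then $C^{(m)}\preceq I$, Lemma 1 applies, and*
$$\zeta\ge-\sum_{j\ge0}\log\delta_j,\qquad\ell_k\ge\sum_{j=1}^{k-1}\|(\psi\theta)_j\|^2,\tag{7}$$
*where $(\psi\theta)_j$ is the coefficient of $z^j$ in $\psi\theta$. For the linear generator of a polynomial $\theta$ of degree $n$, both relations hold with equality for that polynomial, and $\delta_j=1$ for $j\ge n$.*

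*Proof.* The $\Delta_s$ are mutually orthogonal projections. By stationarity, $\langle\Delta_sw_i,\Delta_sw_k\rangle=\langle\theta_{i-s},\theta_{k-s}\rangle$ for $s\le i,k$. Hence $C$ is the covariance matrix of the residuals
$$e_i=w_i-\mathbb E[w_i\mid\mathcal F_{-1}]=\sum_{s=0}^i\Delta_sw_i,\qquad i\ge0.$$
Since $w$ is white, $C^{(m)}\preceq I$. The diagonal entries then give $\|\theta\|_2\le1$.

The past $x_{<0}$ is $\mathcal F_{-1}$-measurable and independent of $w_{\ge0}$. Given this past, $x_{\ge0}$ and $w_{\ge0}$ determine each other. Therefore
$$\zeta=I(\mathcal F_{-1};w_{\ge0})=\sup_mI(\mathcal F_{-1};w_0,\dots,w_{m-1})\ge\sup_m\Big(-\frac12\log\det C^{(m)}\Big).$$
The inequality holds because the conditional entropy of $(w_i)_{i<m}$ is at most the entropy of $(e_i)_{i<m}$, and Gaussians maximize entropy at fixed covariance. Taking $m=1$ shows that $\theta_0\ne0$. Lemma 1 now gives the first relation in (7).

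For $1\le s<k$, the noise $\epsilon_k$ is independent of $\mathcal F_s$, so $\mathbb E[\Delta_sx_k\mid\mathcal F_0,\epsilon_k]=0$. The vectors $\Delta_1x_k,\dots,\Delta_{k-1}x_k$ are thus orthogonal to each other and to the head's prediction. Bessel's inequality gives
$$\ell_k\ge\sum_{s=1}^{k-1}\|\Delta_sx_k\|^2.$$
Stationarity and the identity $\Delta_0x_j=(\psi\theta)_j$ give the second relation.

For a linear generator, $\Delta_0w_j=\langle\theta_j,\xi_0\rangle$ is an isometric copy of the polynomial's coefficients. The residuals are Gaussian and independent of $\mathcal F_{-1}$, and the head's error is exactly $\sum_{s=1}^{k-1}\Delta_sx_k$. This gives both equalities. For $j\ge n$, we have $e_j=w_j$, which is uncorrelated with $e_0,\dots,e_{j-1}$. The determinant formula then gives $\delta_j=1$. ∎

*Proof of Theorem 2.* Applied to a lattice generator, the recursion of Lemma 1 returns its defining vectors followed by zeros. Lemmas 1 and 2 therefore show that its commitment is $Z(f)$.

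For an arbitrary generator with $\zeta<\infty$, (7) forces $\delta_j\to1$, so $Z(f)\le\zeta$. Let $\tilde\theta$ be the lattice built from its first $n$ vectors, which span a finite-dimensional space. This lattice has commitment at most $\zeta$.

The $n$ backward steps form a linear isometry that sends $(a_n,b_n)$ to $\theta$ and $(1,0)$ to $\tilde\theta$. Since $\delta_j$ is nondecreasing,
$$\|\theta-\tilde\theta\|_2^2\le2-2\delta_n\le-2\log\delta_n\le\frac{2\zeta}{n+1}.$$
Multiplication by $\psi$ has norm at most $\sqrt{\max S}$. The theorem follows from the triangle inequality and (7), which is an equality for $\tilde\theta$. ∎

## C Proof of Theorem 3

**The trade-off.** If $Z(f)\le R$, each $f_j$ is bounded in terms of $R$, and hence so is $\sum_jjf_j^2$. Together with Fatou's lemma, this shows that $\{f\ge0:Z(f)\le R\}$ is compact in the norm $\|\cdot\|_2$. The objective in (2) is continuous in that norm, so its minimum exists.

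For any generator with $\zeta\le R$, Lemmas 1 and 2 give vectors with $Z(f)\le R$ for which $\ell_2$ is at least (5). Since $|\langle\mathbf f_j,\mathbf f_{j+1}\rangle|\le f_jf_{j+1}$ and $2\mathcal L_2=\ell_2$, this proves "$\ge$" in (2).

Conversely, let $f\ge0$ have finite support. Choose planar vectors of lengths $f_j$ with a common angle between consecutive directions. Varying the angle makes $\sum_j\langle\mathbf f_j,\mathbf f_{j+1}\rangle$ take every value of modulus at most $\sum_jf_jf_{j+1}$. Choose the value closest to $\psi_1$. The resulting lattice has commitment $Z(f)$, and its $\ell_2$ equals the objective in (2). Truncating a minimizer proves "$\le$".

**The threshold.** The minimum in part 1 exists by the same compactness, since $f_2=f_3=\sqrt\rho$ is feasible. If $\ell_2=0$ and $\zeta<\infty$, then (5) and (7) force $f_1=0$ and $\sum_jf_jf_{j+1}\ge\rho$. Scaling $f$ down to equality does not increase $Z$. Thus $R_2^\star$ is at least the stated minimum.

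For the converse, truncate a minimizer and multiply it by a factor $c_n\ge1$ that restores the constraint. Then $c_n\to1$, and $Z(c_nf)\le c_n^2Z(f)$. The resulting lattices have zero loss, and their commitments approach the minimum.

**The optimal profile.** A minimizer is also optimal among real sequences, since we may take absolute values and then scale down. As $\rho>0$, the constraint has a nonzero partial derivative in some coordinate $j_0\ge2$. Apply the Lagrange rule to finite sets of coordinates containing $j_0$. It gives a single multiplier $\mu'$ with
$$\frac{jf_j}{1+f_j^2}=\mu'(f_{j-1}+f_{j+1})\qquad\text{for all }j\ge2.$$
Any positive coordinate shows that $\mu'>0$. Setting $\mu=1/\mu'$ gives (3).

**The Bessel constant.** Put $g_j=J_j(\beta)$. Then $g_1=0$, and $g_j>0$ for $j\ge2$ because the first positive zero of $J_j$ increases with $j$. The sequence decays faster than exponentially and satisfies $g_{j-1}+g_{j+1}=2jg_j/\beta$. If $f_1=0$ and $\sum_jjf_j^2<\infty$, expanding the squares gives
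$$\frac2\beta\sum_{j\ge2}jf_j^2-2\sum_{j\ge2}f_jf_{j+1}=\sum_{j\ge2}g_jg_{j+1}\Big(\frac{f_j}{g_j}-\frac{f_{j+1}}{g_{j+1}}\Big)^2.$$
Every feasible $f$ therefore has $\sum_jjf_j^2\ge\beta\rho$, with equality for a multiple of $g$. That multiple has $Z(f)\le\frac12\sum_jjf_j^2=\beta\rho/2$. The other upper bound comes from $f_2=f_3=\sqrt\rho$.

For the lower bound, take a minimizer and write $R=Z(f)>0$. Since $f_1=0$, every $u_j=\log(1+f_j^2)$ is at most $R$. Convexity gives $f_j^2=e^{u_j}-1\le u_j(e^R-1)/R$. Hence
$$\beta\rho\le\sum_jjf_j^2\le2(e^R-1),$$
which is the claimed bound. ∎

## D Proofs of Theorem 4 and Corollary 1

Let $\Gamma(r)=\mathsf D(r)-e^{-2r}$. Since $\int\log S=0$, this is the arithmetic mean of $\min(S,\lambda)$ minus its geometric mean. It vanishes exactly when $\min(S,\lambda)$ is constant, that is, when $r\ge-\frac12\log\min S$.

As a function of $\lambda$, the difference is locally Lipschitz. Its derivative is $(1-e^{-2r}/\lambda)\int\mathbf 1[S>\lambda]\ge0$ almost everywhere. Thus $\Gamma$ is continuous and nonincreasing in $r$.

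**Lower bound.** Take a generator with $\zeta\le Kr$, and let $\Psi$ be the $K\times K$ lower triangular Toeplitz matrix of $\psi$. The vector $(x_i-\mathbb E[x_i\mid\mathcal F_{-1}])_{0\le i<K}$ equals $\Psi e$. Its $i$th coordinate has variance $\sum_{j\le i}\|(\psi\theta)_j\|^2$, so (7) gives
$$\mathcal L_K\ge\frac1K\operatorname{tr}\big(\Psi^\top\Psi\,C^{(K)}\big)-\delta_0^2.$$
Put $r_K=-\frac1{2K}\log\det C^{(K)}\in[0,r]$. Monotonicity of $\delta_j$ gives $\delta_0^2\le e^{-2r_K}$.

Let $\nu_i$ be the eigenvalues of $\Psi^\top\Psi$, and let $c_i\in(0,1]$ be the diagonal entries of $C^{(K)}$ in an orthonormal eigenbasis of $\Psi^\top\Psi$. Hadamard's inequality gives $\sum_i\log c_i\ge-2Kr_K$. For $\lambda>0$, define
$$\varphi_\lambda(\nu)=\min_{0<c\le1}(\nu c-\lambda\log c)=\min(\nu,\lambda)+\lambda\log_+(\nu/\lambda).$$
Since the trace equals $\sum_i\nu_ic_i$, we obtain
$$\mathcal L_K\ge\frac1K\sum_i\varphi_\lambda(\nu_i)-2\lambda r_K-e^{-2r_K}.$$

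The Avram–Parter theorem (Parter, 1986; Avram, 1988) states that $\frac1K\sum_i\varphi(\nu_i)\to\int\varphi(|\psi|^2)$ for every bounded symbol $\psi$ and continuous $\varphi$. Along any subsequence with $r_K\to r'\le r$, choose the $\lambda$ that corresponds to $r'$. The right side then tends to $\Gamma(r')\ge\Gamma(r)$. Hence $\liminf_KD_K(Kr)\ge\Gamma(r)$.

**Upper bound.** For $r=0$, the choice $\theta=1$ has $\zeta=0$ and $\ell_k\le\int S-1=\Gamma(0)$.

For $r>0$, fix $r'\in[0,r)$ and its level $\lambda$. Choose an even trigonometric polynomial $p$ of some degree $m$, with $0<p<1$, that is uniformly close to $\min(1,\lambda/S)$. The Fejér–Riesz theorem gives real polynomials $a,b$ of degree at most $m$ with
$$|a|^2=p,\qquad|b|^2=1-p,\qquad a(0)=\exp\Big(\frac12\int\log p\Big).$$
Apply Lemma 2 to $\theta=(a,z^Kb)$, using $\delta_j\ge\delta_0=a(0)$. It gives
$$\zeta\le-\frac{K+m}2\int\log p,\qquad\ell_k\le\int Sp-\exp\int\log p\quad(k\le K).$$
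If $p$ is close enough, the first bound is below $Kr$ for all large $K$, and the second is arbitrarily close to $\Gamma(r')$. Letting $r'\uparrow r$ proves the limit.

**The AR(1) bounds.** The upper bound is attained by (4). For the lower bound, suppose $\mathcal L_K=0$ and $\zeta<\infty$. By (7), $(\psi\theta)_j=0$ for $1\le j<K$. Thus $(\Psi e)_i=\Delta_ix_i$ for $0\le i<K$, and $\Psi C^{(K)}\Psi^\top=\delta_0^2I$.

The inequality $C^{(K)}\preceq I$ now gives $\delta_0\|\Psi^{-1}\|\le1$. Since $\det\Psi=1$,
$$\zeta\ge-\frac12\log\det C^{(K)}=-K\log\delta_0\ge K\log\|\Psi^{-1}\|.$$
The matrix $\Psi^{-1}$ is bidiagonal with entries $1$ and $-\rho$. Its norm is at least the largest eigenvalue of its symmetric part, which is $1+\rho\cos\frac\pi{K+1}$. ∎

*Proof of Corollary 1.* After recoding the noise, any generator of the vector teacher gives a generator of each $x^{(i)}$ with the same filtration. Its commitment is $\zeta_i=I(\mathcal F_0;w^{(i)}_{>0})$. Independence of the innovation sequences gives
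$$\zeta=I\big(\mathcal F_0;w^{(1)}_{>0},\dots,w^{(d)}_{>0}\big)\ge\sum_i\zeta_i,$$
while $\ell_k=\sum_i\sigma_i^2\ell_k^{(i)}$. This proves both lower bounds. Running independent scalar generators makes the commitments add, which proves both upper bounds. ∎
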